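\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bm}{\boldsymbol}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}

\title{Limits of joint sparsity penalties in multilinear low-rank vector autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse higher-order reduced-rank estimator fits a vector autoregression with $N$ series and $P$ lags by penalizing the Kronecker product of three Tucker factor matrices. Its known squared error bound is of order $S/T$ up to a logarithm, where $T$ is the sample size and $S=s_1s_2s_3$ is the product of the three sparsity levels. This paper determines how much the best choice of tuning parameter can improve this bound. We consider global minimizers for stable Gaussian models with bounded ranks and separated singular values, where $P\leq\min\{N,T/\log(NT)\}$ and $\log(NT)\lesssim s_1,s_2\leq\min(N/4,T)$. Under oracle tuning, the worst-case squared error is, up to logarithmic factors,
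\[
\min\Big\{\gamma,\ \frac{S}{T}\Big(\gamma+\frac{1}{\min_n s_n}\Big)\Big\},\qquad \gamma=\min(1,N/T),
\]
provided that this rate is small relative to $1/P$. When $N$ exceeds a constant multiple of $T$, a single model forces an error of at least order $\min\{1,S\log(N/T)/T\}$ for all unweighted entrywise folded concave penalties at once. In contrast, a constrained additive penalty, also with one tuning parameter, replaces $S$ by $s_1+s_2+s_3$ under the corresponding sample size condition.
\end{abstract}

\textit{Keywords}: Folded concave penalty; High-dimensional time series; Lower bound; Oracle tuning; Tucker decomposition.

\section{Introduction}

Large panels of economic and financial series are often described by the vector autoregressive (VAR) model
\begin{equation}\label{eq:var}
\bm y_t=\bm A_1\bm y_{t-1}+\cdots+\bm A_P\bm y_{t-P}+\bm\epsilon_t,\qquad 1\leq t\leq T,
\end{equation}
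where $\bm y_t\in\mathbb R^N$. Its $N^2P$ coefficients can be estimated from a short sample only under structural assumptions, such as sparsity \citep{BM15}, low rank \citep{NW11}, or low rank with few active lags \citep{HLL23}.

\citet{WZLL22} stacked the $\bm A_j$s into a tensor $\A$ with a Tucker decomposition whose factor matrices $\bm U_1,\bm U_2,\bm U_3$ have $s_1$-, $s_2$- and $s_3$-sparse columns. Their sparse higher-order reduced-rank (SHORR) estimator uses the joint penalty
\[
\lambda\|\bm U_3\otimes\bm U_2\otimes\bm U_1\|_1=\lambda\|\bm U_1\|_1\|\bm U_2\|_1\|\bm U_3\|_1,
\]
which they preferred to separate penalties because it has one tuning parameter. For fixed ranks and $\lambda\asymp\{\log(N^2P)/T\}^{1/2}$, their Theorem 2 bounds the squared error by a multiple of $S\log(N^2P)/T$, where $S=s_1s_2s_3$. The model, however, has only $O(s_1+s_2+s_3)$ nonzero parameters.

Multiplicative penalties are also used for matrices \citep{CCS12,ZL14}. \citet{CDXZ20} proved a product-type upper bound for one such method and pointed out its distance from the additive rate. Additive rates or sample sizes are attained by other procedures in matrix regression \citep{MMS20,YGK20}, tensor denoising \citep{ZH19} and tensor regression \citep{ARB20}. On the negative side, \citet{Oymak15} showed that combining convex norms does no better, in order, than using the best one of them. Their result concerns convex programs, and they contrast it with nonconvex programs that do exploit both structures.

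These results do not decide whether the product $S$ is a real cost of SHORR, which imposes the ranks exactly. There is a reason to hope that it is not. The first factor is penalized at the level $\lambda\|\bm U_2\|_1\|\bm U_3\|_1$, so a much smaller $\lambda$ might still suppress the noise. We are not aware of an earlier determination of the worst-case error of such an estimator under its best tuning. Under the assumptions of Section 2, and for global minimizers, this paper obtains the following results.
\begin{itemize}
\item[(a)] Oracle tuning multiplies the rate $S/T$ by the factor $\min(1,N/T)+1/\min_ns_n$, unless the unpenalized rate $N/T$ is smaller. The upper and lower bounds agree up to logarithms when $P$ times the rate is small. In one range the best achievable error grows linearly with $N$, although the estimator is designed for sparsity.
\item[(b)] When $N/T$ exceeds a constant, the product cannot be removed by tuning, or by replacing the $\ell_1$ norm with SCAD, MCP, $\ell_q$ or $\ell_0$. This holds even if the penalty function is chosen after seeing both the data and the true model.
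\item[(c)] The loss comes from the joint form of the penalty. An additive penalty with one tuning parameter and a side constraint has error of order $(s_1+s_2+s_3)\log(NT)/T$, whenever $P$ times this rate is small.
\end{itemize}

Our lower bounds treat small and large penalties separately, as \citet{Bellec18} and \citet{ZWJ17} do in linear regression. The new feature is that a minimizer can weaken the penalty on one mode by simplifying the other two. Our upper bounds use randomized discretization, an idea due to Maurey and developed for $\ell_1$-penalized likelihood by \citet{BHLL08}. We apply it to all Tucker components at once and combine it with a truncated frequency-domain loss.

Section 2 fixes the model and the estimator. Section 3 states the bounds for joint penalties, Section 4 gives two comparisons, and Section 5 discusses what remains open. The proofs are in the Appendix.

\section{Sparse multilinear low-rank vector autoregression}

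\subsection{Tensor notation}

For $\D\in\mathbb R^{N\times N\times P}$ with slices $\bm D_1,\dots,\bm D_P$, let $\D_{(n)}$ be its mode-$n$ matricization, so that $\D_{(1)}=(\bm D_1,\dots,\bm D_P)$. Outer products are written $\bm a\circ\bm b\circ\bm w$, and
\[
[\![\mathcal H;\bm V_1,\bm V_2,\bm V_3]\!]=\sum_{i,j,k}\mathcal H_{ijk}\,\bm v_{1i}\circ\bm v_{2j}\circ\bm v_{3k},
\]
where $\bm v_{ni}$ is the $i$th column of $\bm V_n$. The core $\mathcal H$ is all-orthogonal if each $\mathcal H_{(n)}$ has orthogonal rows. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

We observe $\bm y_{1-P},\dots,\bm y_T$ from the stationary solution of \eqref{eq:var}. With $\bm x_t=(\bm y_{t-1}',\dots,\bm y_{t-P}')'$, put
\[
L(\B)=\frac1T\sum_{t=1}^T\|\bm y_t-\B_{(1)}\bm x_t\|_2^2,\qquad
\|\D\|_T^2=\frac1T\sum_{t=1}^T\|\D_{(1)}\bm x_t\|_2^2,\qquad
\tau^2=\frac{\log(NT)}{T}.
\]
Throughout, $N,T\geq2$, $P\leq N$ and $P\tau^2\leq1$. We fix $\kappa\geq8$, and $c,C,C_0,C_1,\dots$ are positive constants depending only on $\kappa$. ``With high probability'' means with probability at least $1-C/(NT)$.

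\subsection{Model class and estimator}

Let $\A=[\![\mathcal G;\bm U_1,\bm U_2,\bm U_3]\!]$ be the higher-order singular value decomposition of the transition tensor. Thus $\bm U_n$ contains the $r_n=\operatorname{rank}(\A_{(n)})$ leading left singular vectors of $\A_{(n)}$. Let $\bm\Phi(z)=\bm I_N-\sum_j\bm A_jz^j$.

\begin{assumption}[Gaussianity and stability]\label{a1}
The $\bm\epsilon_t$ are independent $N(\bm0,\bm\Sigma)$ vectors, and $\det\bm\Phi(z)\neq0$ for $|z|\leq1$. The eigenvalues of $\bm\Sigma$, and those of $\bm\Phi(z)^*\bm\Phi(z)$ for $|z|=1$, lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}[Ranks and gaps]\label{a2}
For each $n$, $1\leq r_n\leq\kappa$. The singular values of $\A_{(n)}$ satisfy $\sigma_1\leq\kappa$ and $\sigma_j-\sigma_{j+1}\geq1/\kappa$ for $j\leq r_n$, where $\sigma_{r_n+1}=0$.
\end{assumption}

\begin{assumption}[Sparsity]\label{a3}
The columns of $\bm U_n$ are $s_n$-sparse, where $s_1,s_2\leq N$ and $s_3\leq P$.
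\end{assumption}

Let $\mathbb M$ be the class of models satisfying Assumptions \ref{a1}--\ref{a3}. Write $s_{\min}$ and $s_{\max}$ for the smallest and largest $s_n$. The lower bounds need one more condition.

\begin{assumption}[Range of sparsity]\label{a4}
For a sufficiently large constant $C_0$, both $s_1$ and $s_2$ lie between $C_0\log(NT)$ and $\min(N/4,T)$.
\end{assumption}

The ranks are known to the estimator. Call $\B=[\![\mathcal H;\bm V_1,\bm V_2,\bm V_3]\!]$ \emph{feasible} if $\mathcal H\in\mathbb R^{r_1\times r_2\times r_3}$ is all-orthogonal, $\|\mathcal H_{(n)}\|_{\rm op}\leq\kappa$ and $\bm V_n'\bm V_n=\bm I_{r_n}$ for all $n$. The SHORR estimator $\widehat\A_\lambda$ is any global minimizer, over feasible points, of
\begin{equation}\label{eq:shorr}
L(\B)+\lambda\|\bm V_1\|_1\|\bm V_2\|_1\|\bm V_3\|_1 .
\end{equation}
Upper bounds are stated for $\operatorname{err}(\B)=\|\B-\A\|_\F^2+\|\B-\A\|_T^2$, the sum of the estimation and prediction errors. Lower bounds hold for the estimation error alone.

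\begin{remark}
The analysis of \citet{WZLL22} further restricts the true and fitted loadings to be zero or at least $\sqrt\nu$ in absolute value. This restriction is not part of their criterion or their algorithm, and we do not impose it in Section 3. Its effect is described in Section 4.2.
\end{remark}

\section{Worst-case error of joint penalties}

For $x>0$, define
\[
\gamma(x)=\min(1,Nx),\qquad R(x)=\min\big[\gamma(x),\ Sx\{\gamma(x)+1/s_{\min}\}\big],
\]
and let $\gamma_0=\gamma(1/T)$. Note that $R(1/T)\leq R(\tau^2)\leq R(1/T)\log^2(NT)$.

\subsection{Upper bounds}

\begin{theorem}\label{th:up}
There are constants $c,C,K$ such that the following hold with high probability for each model in $\mathbb M$.
\begin{itemize}
\item[(a)] If $PR(\tau^2)\leq c$, then $\operatorname{err}(\widehat\A_\lambda)\leq CR(\tau^2)$ for a nonrandom $\lambda$ determined by $N$, $T$, the $s_n$ and the norms $\|\bm U_n\|_1$.
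\item[(b)] If $P\min(N,S)\tau^2\leq c$, then $\operatorname{err}(\widehat\A_\lambda)\leq C\min(N,S)\tau^2$ for $\lambda=K\tau\,1(S<N)$.
\end{itemize}
\end{theorem}

Part (b) recovers the rate $S\tau^2$ without the threshold $\nu$, under a different sample size condition. Part (a) improves this rate by a factor as large as $s_{\min}$. Its tuning parameter is an oracle choice, since it depends on the true loadings.

\subsection{Lower bounds}

\begin{theorem}\label{th:low}
Suppose that Assumption \ref{a4} holds.
\begin{itemize}
\item[(a)] There is a model in $\mathbb M$ under which, with high probability,
\begin{equation}\label{eq:low}
\|\widehat\A_\lambda-\A\|_\F^2\geq c\min\Big\{\gamma_0,\ \frac ST\Big(\gamma_0+\frac1{s_3}\Big)\Big\}\qquad\text{for all }\lambda\geq0 .
\end{equation}
If $s_3=s_{\min}$ or $PR(1/T)\leq1$, the model can be chosen so that the right side is $cR(1/T)$.
\item[(b)] For each fixed $\lambda\geq0$, there is a model in $\mathbb M$ under which, with high probability, $\|\widehat\A_\lambda-\A\|_\F^2\geq c\min(N,S,T)/T$.
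\end{itemize}
All these models have ranks $(1,1,1)$ and $\bm\Sigma=\bm I_N$.
\end{theorem}

The event in part (a) is common to all $\lambda$, so the bound covers BIC, cross-validation and oracle tuning. Under their joint conditions, Theorems \ref{th:up} and \ref{th:low} match part by part up to logarithms.

The right side of \eqref{eq:low} is at least $c\gamma_0\min(1,S/T)$. Hence, under Assumption \ref{a4}, uniform consistency requires $\min(N,S)/T\to0$ for any tuning rule. Up to logarithms, this is the sample size suggested by low rank alone or by entrywise sparsity alone.

As an illustration, let $s_1=s_2=s_3=s$ satisfy Assumption \ref{a4}, and let $T\geq CPs^3\log(NT)$. Up to logarithms, the worst-case error under oracle tuning has four regimes.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Dimension & $N\leq s^2$ & $s^2\leq N\leq T/s$ & $T/s\leq N\leq T$ & $N\geq T$\\
\midrule
Squared error & $N/T$ & $s^2/T$ & $Ns^3/T^2$ & $s^3/T$\\
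\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The example behind \eqref{eq:low} can be described informally. The predictor loading is flat. The temporal loading has one dominant entry and a flat tail of squared length about $\gamma_0$, and the response loading has a tail that is no longer.

Discarding both tails costs a small multiple of $\gamma_0$ and lowers the penalty level on the predictor mode to $\lambda$. Unless $\lambda\gtrsim T^{-1/2}$, the estimator more than recovers this cost by fitting irrelevant predictors. If $\lambda\gtrsim T^{-1/2}$, then near the truth the response mode is penalized at a level of at least order $\{s_2(1+\gamma_0s_3)/T\}^{1/2}$. The resulting bias on $s_1$ entries is $s_1s_2(1+\gamma_0s_3)/T$ in squared norm.
\end{remark}

\subsection{Folded concave penalties}

Concave penalties are the usual remedy for shrinkage bias. Let $\mathbb P_0$ be the set of nondecreasing functions $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ and $\rho(x)/x$ nonincreasing on $(0,\infty)$. It contains the $\ell_q$ penalties for $0\leq q\leq1$, SCAD, MCP and the capped $\ell_1$ penalty, with all values of their tuning parameters.

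Call $\B=g\,\bm v_1\circ\bm v_2\circ\bm v_3$ a \emph{$\rho$-fit} if, for this $g\in\mathbb R$, the unit vectors $\bm v_1,\bm v_2,\bm v_3$ minimize
\begin{equation}\label{eq:rho}
L(g\,\bm v_1\circ\bm v_2\circ\bm v_3)+\sum_{a,b,l}\rho(|v_{1a}v_{2b}v_{3l}|)
\end{equation}
over all triples of unit vectors. For ranks $(1,1,1)$, every $\widehat\A_\lambda$ is a $\rho$-fit with $\rho(x)=\lambda x$.

\begin{theorem}\label{th:concave}
There is a constant $C_1$ with the following property. If Assumption \ref{a4} holds and $N\geq C_1T$, there is a model in $\mathbb M$ with ranks $(1,1,1)$ under which, with high probability, every $\rho$-fit $\B$ for every $\rho\in\mathbb P_0$ satisfies
\[
\|\B-\A\|_\F^2\geq c\min\{1,\ S\log(N/T)/T\}.
\]
\end{theorem}

If $N\geq T^{1+\delta}$ for a fixed $\delta>0$, then $\log(N/T)\asymp\log(N^2P)$. The rate of \citet{WZLL22}, including its logarithm, then cannot be improved within this family.

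\begin{remark}
The function $x\mapsto\rho(|g|x)$ belongs to $\mathbb P_0$ whenever $\rho$ does. So Theorem \ref{th:concave} also covers rank-one least squares with the penalty placed on the entries of $\B$ itself. For $P=1$ and the $\ell_1$ norm, this is the unit-rank criterion studied by \citet{CDXZ20}, applied to an autoregression.
\end{remark}

\section{Estimators with additive error}

\subsection{An additive penalty}

Additive rates are known in the related models cited in Section 1. The next result shows that one is available on the same class $\mathbb M$ with a single tuning parameter. The side constraint follows \citet{LW15}.

\begin{proposition}\label{pr:add}
Let $\lambda=K\tau$ for a sufficiently large constant $K$. Let $\widetilde\A$ minimize $L(\B)+\lambda\sum_n\|\bm V_n\|_1$ over the feasible points with $\lambda\sum_n\|\bm V_n\|_1\leq1$. If $Ps_{\max}\tau^2\leq c$, then for each model in $\mathbb M$, with high probability, $\operatorname{err}(\widetilde\A)\leq C(s_1+s_2+s_3)\tau^2$.
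\end{proposition}

\subsection{A lower threshold on the loadings}

Let $\mathbb M_\nu$ consist of the models in $\mathbb M$ whose nonzero loadings have squares at least $\nu$. Let $\widehat\A_{\lambda,\nu}$ minimize \eqref{eq:shorr} over the feasible points with the same property.

\begin{proposition}\label{pr:nu}
(a) If $P(s_{\max}+1/\nu)\tau^2\leq c$, then for each model in $\mathbb M_\nu$, with high probability, $\operatorname{err}(\widehat\A_{0,\nu})\leq C(s_1+s_2+s_3)\tau^2$.

(b) Suppose that Assumption \ref{a4} holds, $\lambda\geq T^{-1/2}$ and $\nu\leq c\min(s_2s_3\lambda^2,1/s_{\max})$. Then there is a model in $\mathbb M_\nu$ under which, with high probability, $\|\widehat\A_{\lambda,\nu}-\A\|_\F^2\geq c\min(1,S\lambda^2)$.
\end{proposition}

For example, take $s_n=P=s$ satisfying Assumption \ref{a4}, with $s^3\ll\tau^{-2}\ll s^4$, $\lambda\asymp\tau$, and $\nu$ a small multiple of $s^2\tau^2$. Both parts apply, and so does the condition $T\gtrsim\nu^{-2}\log(NP)$ of \citet{WZLL22}. The penalized estimator then has worst-case error at least of order $s^3\tau^2$, while setting $\lambda=0$ gives $O(s\tau^2)$.

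\section{Conclusion and discussion}

Under the stated conditions, the product of the sparsity levels is a real feature of joint penalization. Tuning can remove at most the smallest of the three factors, apart from the option of not penalizing. It removes none of them once the number of series reaches the sample size.

Three limitations should be noted. First, the bounds for oracle tuning differ by up to $\log^2(NT)$, the upper bound needs $PR(\tau^2)$ to be small, and we have not given a data-driven rule that attains it. Second, penalties with entry-specific weights, such as the adaptive Lasso, are outside $\mathbb P_0$. Third, all results concern global minimizers. A local minimizer could do better than the global one, and we do not claim that the estimators of Section 4 can be computed in polynomial time. The evidence of \citet{CD21} for sparse tensor principal component analysis suggests that computation may impose a separate barrier.

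\begin{thebibliography}{99}\small
\bibitem[Ahmed et al.(2020)]{ARB20} Ahmed, T., Raja, H. and Bajwa, W. U. (2020). Tensor regression using low-rank and sparse Tucker decompositions. arXiv:1911.03725.
\bibitem[Barron et al.(2008)]{BHLL08} Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \textit{Festschrift in Honor of Jorma Rissanen}.
\bibitem[Basu and Michailidis(2015)]{BM15} Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \textit{Ann. Statist.} 43, 1535--1567.
\bibitem[Bellec(2018)]{Bellec18} Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\bibitem[Chen et al.(2012)]{CCS12} Chen, K., Chan, K.-S. and Stenseth, N. C. (2012). Reduced rank stochastic regression with a sparse singular value decomposition. \textit{J. R. Stat. Soc. B} 74, 203--221.
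\bibitem[Chen et al.(2020)]{CDXZ20} Chen, K., Dong, R., Xu, W. and Zheng, Z. (2020). Statistically guided divide-and-conquer for sparse factorization of large matrix. arXiv:2003.07898.
\bibitem[Choo and d'Orsi(2021)]{CD21} Choo, D. and d'Orsi, T. (2021). The complexity of sparse tensor PCA. arXiv:2106.06308.
\bibitem[Huang et al.(2023)]{HLL23} Huang, F., Lu, K. and Li, G. (2023). Supervised factor modeling for high-dimensional linear time series. arXiv:2312.00346.
\bibitem[Loh and Wainwright(2015)]{LW15} Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity. \textit{J. Mach. Learn. Res.} 16, 559--616.
\bibitem[Ma et al.(2020)]{MMS20} Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. arXiv:1403.1922.
\bibitem[Negahban and Wainwright(2011)]{NW11} Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \textit{Ann. Statist.} 39, 1069--1097.
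\bibitem[Oymak et al.(2015)]{Oymak15} Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. \textit{IEEE Trans. Inform. Theory} 61, 2886--2908.
\bibitem[Rudin(1959)]{Rudin59} Rudin, W. (1959). Some theorems on Fourier coefficients. \textit{Proc. Amer. Math. Soc.} 10, 855--859.
\bibitem[Wang et al.(2022)]{WZLL22} Wang, D., Zheng, Y., Lian, H. and Li, G. (2022). High-dimensional vector autoregressive time series modeling via tensor decomposition. \textit{J. Amer. Statist. Assoc.} 117, 1338--1356. arXiv:1909.06624.
\bibitem[Wiener and Masani(1957)]{WM57} Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. \textit{Acta Math.} 98, 111--150.
\bibitem[Yu et al.(2020)]{YGK20} Yu, M., Gupta, V. and Kolar, M. (2020). Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. \textit{Electron. J. Stat.} 14, 413--457.
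\bibitem[Yu et al.(2015)]{YWS15} Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \textit{Biometrika} 102, 315--323.
\bibitem[Zhang and Han(2019)]{ZH19} Zhang, A. and Han, R. (2019). Optimal sparse singular value decomposition for high-dimensional high-order data. arXiv:1809.01796.
\bibitem[Zhang et al.(2017)]{ZWJ17} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \textit{Electron. J. Stat.} 11, 752--799.
\end{thebibliography}

\appendix

\section{Proofs of Theorems 1--3}

The proofs use Lemmas \ref{l:gauss}--\ref{l:finish} in Appendix C and Lemmas \ref{l:high}--\ref{l:bias} in Appendix D.

Define $\Z$ by $\Z_{(1)}=T^{-1}\sum_t\bm\epsilon_t\bm x_t'$. Then
\[
Q(\D):=L(\A+\D)-L(\A)=\|\D\|_T^2-2\langle\Z,\D\rangle .
\]
Put $\bm D(\omega)=\sum_j\bm D_je^{-\mathrm ij\omega}$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. For integers $m\geq1$, the truncated loss is
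\[
h_m^2(\D)=\int\min\{\|\bm D(\omega)\|_\F^2,m^2\}.
\]
For a feasible $\B$, write $\Delta=\B-\A$ and $d=\|\Delta\|_\F\leq C$. We order and sign the columns of $\bm V_n$ as in Lemma \ref{l:align}, and set $\bm\delta_n=\bm V_n-\bm U_n$. Let
\[
W_m=m^2\tau^2+\sum_{\delta}\min(m\tau|\delta|,m^2\tau^2),
\]
where $\delta$ runs over the entries of $\bm\delta_1,\bm\delta_2,\bm\delta_3$.

In the upper bounds we may assume $d>0$. Since $\|\Delta(\omega)\|_\F\leq\sqrt Pd$, the integer $m_*=\lceil\sqrt Pd\rceil$ satisfies
\begin{equation}\label{eq:mstar}
h_{m_*}(\Delta)=d,\qquad m_*\leq1+\sqrt Pd\leq C\sqrt P .
\end{equation}
Let $\ell_n=\|\bm U_n\|_1\in[1,\kappa\sqrt{s_n}]$ and $\hat\ell_n=\|\bm V_n\|_1\geq1$. Split $\hat\ell_n=\ell_n^{\rm in}+\ell_n^{\rm out}$ into the parts on and off the support of $\bm U_n$. Finally, let $\Pi=\ell_1\ell_2\ell_3$ and $\pi_n=\Pi/\ell_n$, and define $\hat\Pi$ and $\hat\pi_n$ in the same way from the $\hat\ell_n$.

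\begin{proof}[Proof of Theorem \ref{th:up}]
Work on the event of Lemma \ref{l:uniform} and let $\B=\widehat\A_\lambda$. Unnamed constants in this proof do not depend on $K$. The constants in the statement are chosen after $K$.

Optimality gives $Q(\Delta)\leq\lambda(\Pi-\hat\Pi)$. For each $n$,
\[
\hat\Pi-\prod_k\ell_k^{\rm in}\geq\hat\pi_n\ell_n^{\rm out},\qquad
\Pi-\prod_k\ell_k^{\rm in}\leq\sum_k\pi_k(\ell_k-\ell_k^{\rm in})_+ .
\]
Also $\ell_k-\ell_k^{\rm in}\leq C\sqrt{s_k}\,d$ by Lemma \ref{l:align}. Hence
\begin{equation}\label{eq:basic}
Q(\Delta)+\frac\lambda3\sum_n\hat\pi_n\ell_n^{\rm out}\leq Cd\sum_n\lambda\sqrt{s_n}\,\pi_n .
\end{equation}
Moreover, $Q(\Delta)\geq-2\|\Z\|_\infty\|\Delta\|_1\geq-C\tau(\hat\Pi+\Pi)$. So there is a constant $C_3$ such that
\begin{equation}\label{eq:apriori}
\lambda\geq C_3\tau\quad\text{implies}\quad\hat\Pi\leq3\Pi\ \text{ and }\ W_1\leq\tau^2+\tau\sum_n(\hat\ell_n+\ell_n)\leq C\tau\sqrt S .
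\end{equation}

\emph{Part (b).} Suppose that $\lambda=0$ and $PN\tau^2$ is small. Then $W_{m_*}\leq C(1+Pd^2)N\tau^2\leq1/4$. Lemma \ref{l:uniform}, \eqref{eq:mstar} and $Q(\Delta)\leq0$ give $\operatorname{err}(\B)\leq C(1+Pd^2)N\tau^2$. Absorbing the term in $d^2$ yields $\operatorname{err}(\B)\leq CN\tau^2$.

Suppose instead that $\lambda=K\tau$ and $PS\tau^2$ is small. Then $W_1\leq1/4$ by \eqref{eq:apriori}. Since $\hat\pi_n\geq1$ and $\sqrt{s_n}\pi_n\leq C\sqrt S$, inequality \eqref{eq:basic} and Lemma \ref{l:finish} give $\operatorname{err}(\B)\leq CK^2S\tau^2$.

\emph{Part (a).} Put $\gamma=\gamma(\tau^2)$, $\beta^2=\gamma+1/s_{\min}$ and $\Lambda=\tau\beta\sqrt S$, so that $R(\tau^2)=\min(\gamma,\Lambda^2)$. If $\gamma\leq K^2\Lambda^2$, then $\gamma\leq K^2R(\tau^2)$. Thus $P\gamma$ is small, $\gamma=N\tau^2$, and $\lambda=0$ suffices by the argument above.

Now suppose that $K\Lambda<\sqrt\gamma$. Then $R(\tau^2)=\Lambda^2$ and $K\Lambda\leq\beta$. Choose
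\[
\underline\ell_n=\max\Big\{1,\frac{\ell_n}{\beta\sqrt{s_n}}\Big\},\qquad
\lambda=\frac{K\tau}{\min_{j\neq k}\underline\ell_j\underline\ell_k}.
\]
Let $\{j,k\}$ attain the minimum. We have $\ell_n\leq\beta\sqrt{s_n}\,\underline\ell_n$ for all $n$, and each $\pi_n$ contains at least one of $\ell_j$ and $\ell_k$. Therefore
\begin{equation}\label{eq:lam}
\lambda\Pi\leq\kappa K\beta\Lambda\leq\kappa\beta^2,\qquad\lambda\sqrt{s_n}\,\pi_n\leq\kappa K\Lambda .
\end{equation}

We claim that $W_1\leq1/4$ and $\hat\ell_n\geq c\,\underline\ell_n$ for all $n$. Since $W_1\leq CN\tau^2$, there is a constant $\gamma_*\in(0,1)$ such that $\gamma\leq\gamma_*$ implies $W_1\leq C\gamma\leq1/4$. In that case Lemma \ref{l:uniform} and \eqref{eq:lam} give
\[
h_1^2(\Delta)\leq C(\lambda\Pi+\gamma)\leq C\beta^2 .
\]
As $\beta\sqrt{s_n}\geq1$, Lemma \ref{l:align} yields $\ell_n\leq C\beta\sqrt{s_n}\,\hat\ell_n$, and the claim follows. If $\gamma>\gamma_*$, then $\underline\ell_n\leq C$. So $\hat\ell_n\geq c\,\underline\ell_n$ and $\lambda\geq cK\tau$. For large $K$, \eqref{eq:apriori} gives $W_1\leq C\tau\sqrt S\leq C\Lambda\leq1/4$. This proves the claim.

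The claim implies $\lambda\hat\pi_n\geq cK\tau$ for every $n$. By \eqref{eq:basic} and \eqref{eq:lam},
\[
Q(\Delta)+cK\tau\sum_n\ell_n^{\rm out}\leq CK\Lambda d .
\]
Since $\Lambda^2\geq\tau^2S/s_{\min}\geq\tau^2s_{\max}$, Lemma \ref{l:finish} applies for large $K$ and gives $\operatorname{err}(\B)\leq CK^2\Lambda^2$.
\end{proof}

The next two proofs use the models $M(\xi_1,\xi_2,\xi_3)\in\mathbb M$ constructed in Appendix D.

\begin{proof}[Proof of Theorem \ref{th:low}]
If $N\geq C_1T$, all the assertions follow from Theorem \ref{th:concave}, which is proved independently below. Let $N\leq C_1T$. Take $\alpha_0$ from Lemma \ref{l:low}, put $\mu=\alpha_0/\sqrt T$, and take $\alpha=\alpha(\alpha_0)$ from Lemma \ref{l:bias}.

(a) Let $(i,j,k)$ be one of $(2,1,3)$, $(1,3,2)$ and $(2,3,1)$. Set
\[
R_k=\min\{\gamma_0,\ s_is_j(1+\gamma_0s_k)/T\},\qquad
\xi_i=1,\quad\xi_k=\alpha_0\sqrt{\gamma_0},\quad\xi_j=\alpha\alpha_0^2\sqrt{R_k}.
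\]
These values satisfy \eqref{eq:xi} and the conditions of Lemma \ref{l:low}.

First take $k=3$. Lemma \ref{l:low} gives $d>\alpha_0\sqrt{\gamma_0}$ for all $\lambda\leq\mu$, and Lemma \ref{l:bias} gives $d>\alpha\xi_j$ for all $\lambda\geq\mu$. Thus $d^2\geq cR_3$ for all $\lambda$, which is \eqref{eq:low}.

If $s_3>s_{\min}$ and $PR(1/T)\leq1$, take $k\in\{1,2\}$ with $s_k=s_{\min}$. Then $j=3$, $R_k=R(1/T)$, $s_3\geq C_0\log(NT)$ and $\xi_3\leq P^{-1/2}$. The same two lemmas give $d^2\geq cR(1/T)$.

(b) If $\lambda\leq\mu$, the model with $k=3$ gives $d^2\geq c\gamma_0$. Otherwise apply Lemma \ref{l:bias} with $j=1$, $\xi_2=\xi_3=1$ and $\xi_1=\alpha\min(1,\mu\sqrt S)$. This gives $d^2\geq c\min(1,S/T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:concave}]
Take $C_1$ and $\mu$ from Lemma \ref{l:high}, and $\alpha=\alpha(1)$ from Lemma \ref{l:bias}. Let $\xi_2=\xi_3=1$ and $\xi_1=\alpha\min(1,\mu\sqrt S)$, and work on the events of both lemmas.

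Suppose that some $\rho$-fit has $d\leq\alpha\xi_1$. Lemma \ref{l:high} shows that $\rho(x)\geq\mu\min(x,\mu)$ for all $x$. This contradicts Lemma \ref{l:bias} with $j=1$. Hence every $\rho$-fit has $d^2\geq\alpha^4\min(1,S\mu^2)$, and $\mu^2\geq c\log(N/T)/T$.
\end{proof}

\section{Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition \ref{pr:add}]
The truth satisfies the side constraint, because $\lambda\sum_n\ell_n\leq CK\tau\sqrt{s_{\max}}\leq1$. For the minimizer, $W_1\leq\tau^2+2/K\leq1/4$. Since $\hat\ell_n-\ell_n\geq\ell_n^{\rm out}-C\sqrt{s_n}\,d$, optimality gives
\[
Q(\Delta)+K\tau\sum_n\ell_n^{\rm out}\leq CK\tau\sqrt{s_{\max}}\,d .
\]
Lemma \ref{l:finish} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:nu}]
(a) Each nonzero entry of $\bm V_n$ off the support of $\bm U_n$ contributes at least $\nu$ to $\|\bm\delta_n\|_\F^2\leq Cd^2$. So the $\bm\delta_n$ have at most $C(s_{\max}+d^2/\nu)$ nonzero entries. By \eqref{eq:mstar},
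\[
W_{m_*}\leq Cs_{\max}\tau^2+CP\tau^2(s_{\max}+1/\nu)d^2\leq1/4 .
\]
Apply Lemma \ref{l:uniform} with $Q(\Delta)\leq0$ and absorb the term in $d^2$.

(b) Take $\mu=\lambda$, $\alpha=\alpha(1)$, $\xi_2=\xi_3=1$ and $\xi_1=\alpha\min(1,\lambda\sqrt S)$. The squared nonzero loadings are at least $\alpha^2\min(s_2s_3\lambda^2,1/s_{\max})$, so the model is in $\mathbb M_\nu$. The only competitor in the proof of Lemma \ref{l:bias} deletes some loadings and enlarges one. It respects the threshold $\nu$, so that proof, with $j=1$, applies to $\widehat\A_{\lambda,\nu}$.
\end{proof}

\section{Four lemmas used for the upper bounds}

By Assumption \ref{a1}, the spectral density $\bm f(\omega)=\bm\Phi(e^{-\mathrm i\omega})^{-1}\bm\Sigma\,\bm\Phi(e^{-\mathrm i\omega})^{-*}$ has eigenvalues in $[\kappa^{-2},\kappa^2]$. Hence the entries of $\bm Y=(\bm y_{1-P},\dots,\bm y_T)$ have joint covariance at most $\kappa^2\bm I$. The same holds for $\bm E=(\bm\epsilon_1,\dots,\bm\epsilon_T)$. For $\bm w\in\mathbb R^P$, put $|\bm w|_*=\sup_\omega|\sum_lw_le^{-\mathrm il\omega}|\leq\|\bm w\|_1$.

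\begin{lemma}[Gaussian bounds]\label{l:gauss}
(a) Let $\zeta$ be a centered Gaussian sequence, supported on at most $2T$ consecutive integers, with covariance at most $\kappa^2\bm I$. With probability at least $1-(NT)^{-3}$, $\|\bm w*\zeta\|_2\leq C\sqrt T\|\bm w\|_2$ for all filters $\bm w$ of length $P$.

(b) With probability at least $1-e^{-T}$, $\|\bm Y'\bm b\|_2\leq C\sqrt T(\|\bm b\|_2+\tau\|\bm b\|_1)$ for all $\bm b$. With the same probability, a given set of $q$ rows of $\bm Y$ or $\bm E$ has operator norm at most $C(\sqrt T+\sqrt q)$.

(c) Let $\mathbb L$ be a fixed $q$-dimensional space of tensors, and let $H,x>0$. Outside an event of probability $e^{-x}$, if $\|\D\|_T\leq H\|\D\|_\F$ on $\mathbb L$, then $|\langle\Z,\D\rangle|\leq CH\{(q+x)/T\}^{1/2}\|\D\|_\F$ on $\mathbb L$.
\end{lemma}

\begin{proof}
(a) Cut $\zeta$ into consecutive blocks $\zeta^{(b)}$ of length $P$. Each integer lies in the support of at most two of the sequences $\bm w*\zeta^{(b)}$. By Parseval's identity on $\mathbb Z_{2P}$,
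\[
\|\bm w*\zeta\|_2^2\leq2\|\bm w\|_2^2\max_\omega\sum_b|\zeta^{(b)}(\omega)|^2,
\]
where the maximum is over $2P$ frequencies. For fixed $\omega$, the square root of the sum has second moment at most $2\kappa^2T$. It is also a $\kappa\sqrt P$-Lipschitz function of a standard Gaussian vector. So it exceeds $C\sqrt T$ with probability at most $e^{-5T/P}\leq(NT)^{-5}$, and a union bound finishes the proof.

(b) For a subset $\mathbb K$ of the unit ball, the Sudakov--Fernique inequality gives
\[
\E\sup_{\bm b\in\mathbb K}\|\bm Y'\bm b\|_2\leq C\Big(\sqrt T+\E\sup_{\bm b\in\mathbb K}\bm b'\bm g\Big),\qquad\bm g\sim N(\bm0,\bm I_N).
\]
The last expectation is at most $C\sqrt T$ for $\mathbb K=\{\|\bm b\|_2\leq1,\|\bm b\|_1\leq1/\tau\}$. It is at most $\sqrt q$ for the unit ball on $q$ coordinates. The supremum is $\kappa$-Lipschitz, so Gaussian concentration applies. The same argument works for $\bm E$.

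(c) Successive conditioning gives, for fixed $\D$ and $\theta\in\mathbb R$,
\begin{equation}\label{eq:mart}
\E\exp\{\theta T\langle\Z,\D\rangle-\kappa\theta^2T\|\D\|_T^2/2\}\leq1 .
\end{equation}
Hence the event $\{\langle\Z,\D\rangle>H\sqrt{2\kappa x'/T},\ \|\D\|_T\leq H\}$ has probability at most $e^{-x'}$. Take $x'=x+q\log5$ and a union bound over a $1/2$-net of the unit sphere of $\mathbb L$.
\end{proof}

Apply part (a) to the rows of $\bm Y$ and of $\bm U_2'\bm Y$. With high probability,
\begin{equation}\label{eq:d1}
\|\bm a\circ\bm b\circ\bm w\|_T\leq C\|\bm a\|_2\|\bm w\|_2\quad\text{and}\quad\|\bm Y'\bm b\|_2\leq C\sqrt T
\end{equation}
for all $\bm a$ and $\bm w$, whenever $\bm b$ is a coordinate vector or a column of $\bm U_2$. Part (c) then gives $\|\Z\|_\infty\leq C\tau$ with high probability. Let $\mathcal E$ be the event on which these bounds and the first bound in (b) hold. For arbitrary $\bm b$, Parseval's identity gives
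\begin{equation}\label{eq:d2}
\|\bm a\circ\bm b\circ\bm w\|_T\leq T^{-1/2}\|\bm a\|_2\,\|\bm Y'\bm b\|_2\,|\bm w|_* .
\end{equation}

\begin{lemma}[Loadings]\label{l:align}
The columns of the factors of a feasible $\B$ can be ordered and signed, with the matching change of the core, so that $\|\bm\delta_n\|_\F\leq Cd$. Moreover,
\[
\ell_n\leq C\hat\ell_n\{1+\sqrt{s_n}\,h_1(\Delta)\},\qquad n=1,2,3 .
\]
\end{lemma}

\begin{proof}
The first assertion is the perturbation bound in Lemma 1 of \citet{WZLL22}; we recall the argument. By all-orthogonality, the suitably ordered columns of $\bm V_n$ are leading eigenvectors of $\B_{(n)}\B_{(n)}'$. This matrix is within $2\kappa d$ of $\A_{(n)}\A_{(n)}'$ in operator norm, and the relevant eigengaps of the latter are at least $\kappa^{-2}$. By Corollary 1 of \citet{YWS15}, a suitably signed eigenvector moves by at most $2^{3/2}$ times the perturbation divided by the eigengap.

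For the second assertion, Assumption \ref{a1} gives $\|\bm A(\omega)\|_\F\leq\sqrt{r_1}(1+\sqrt\kappa)$. Let $\bm J=\bm I-\bm V_1\bm V_1'$. Then $\bm J\bm A(\omega)=-\bm J\Delta(\omega)$, so
\[
\|\bm J\bm A(\omega)\|_\F\leq C\min\{\|\Delta(\omega)\|_\F,1\}.
\]
Integrating the square and using Assumption \ref{a2}, we get $\|\bm J\bm U_1\|_\F\leq Ch_1(\Delta)$. Each column $\bm u$ of $\bm U_1$ therefore satisfies
\[
\|\bm u\|_1\leq\|\bm V_1\bm V_1'\bm u\|_1+\sqrt{s_1}\|\bm J\bm u\|_2\leq\hat\ell_1+C\sqrt{s_1}\,h_1(\Delta).
\]
The case $n=2$ follows by transposition. For $n=3$, the decomposition of $\B$ gives $\|\bm B(\omega)\|_\F\leq C\hat\ell_3$, and so $\|\Delta(\omega)\|_\F\leq C\hat\ell_3$. Hence $d\leq C\hat\ell_3h_1(\Delta)$. Insert this into $\ell_3\leq\hat\ell_3+C\sqrt{s_3}\,d$.
\end{proof}

\begin{lemma}[Uniform lower bound for the loss]\label{l:uniform}
With high probability, $\mathcal E$ holds and, for every feasible $\B$ and every integer $m\geq1$ with $W_m\leq1/4$,
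\[
Q(\Delta)\geq\tfrac14\|\Delta\|_T^2+c\,h_m^2(\Delta)-CW_m .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one tensor.} Let $Q_0(\D)=Q(\D)-\|\D\|_T^2/2$ and $\theta=1/(16\kappa m^2)$. The Cauchy--Schwarz inequality and \eqref{eq:mart}, used with $4\theta$, give
\[
\E e^{-\theta TQ_0(\D)}\leq\big(\E e^{-\theta T\|\D\|_T^2/2}\big)^{1/2}=\det(\bm I+\theta\bm\Omega)^{-1/4},
\]
where $\bm\Omega$ is the covariance matrix of $(\D_{(1)}\bm x_t)_{1\leq t\leq T}$.

The matrix $\bm I+\theta\bm\Omega$ is the covariance of $T$ consecutive values of a stationary process with spectral density $\bm I+\theta\bm D\bm f\bm D^*$. Its determinant is the product of the determinants of $T$ one-step prediction error covariances. Each factor is at least the determinant for prediction from the infinite past, which equals $\exp\int\log\det(\bm I+\theta\bm D\bm f\bm D^*)$ by the Kolmogorov--Szeg\H o formula \citep{WM57}. Since $\det(\bm I+\bm M)\geq1+\operatorname{tr}\bm M$ for positive semidefinite $\bm M$,
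\[
\log\det(\bm I+\theta\bm\Omega)\geq T\int\log\{1+\theta\kappa^{-2}\|\bm D(\omega)\|_\F^2\}\geq\frac{\theta T}{2\kappa^2}h_m^2(\D).
\]
By Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:point}
Q_0(\D)\geq h_m^2(\D)/(8\kappa^2)-16\kappa m^2x/T .
\end{equation}

\emph{Step 2: a grid.} Only $m\leq1/\tau\leq\sqrt T$ matters. Consider the tensors $\widetilde\B=[\![\widetilde{\mathcal H};\bm U_1+\widetilde{\bm\delta}_1,\bm U_2+\widetilde{\bm\delta}_2,\bm U_3+\widetilde{\bm\delta}_3]\!]$ with the following entries. Those of $\widetilde{\bm\delta}_n$ are multiples of $m\tau$ in $[-3,3]$, and those of $\widetilde{\mathcal H}$ are multiples of $\tau/\sqrt P$ in $[-\kappa-1,\kappa+1]$.

At most $(NT)^{C(q+1)}$ grid points have exactly $q$ nonzero entries in the $\widetilde{\bm\delta}_n$. Apply \eqref{eq:point} with $x$ a large multiple of $(q+1)\log(NT)$. With high probability, for all $m$ and all grid points,
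\begin{equation}\label{eq:grid}
Q_0(\widetilde\B-\A)\geq c\,h_m^2(\widetilde\B-\A)-Cm^2\tau^2(q+1).
\end{equation}

\emph{Step 3: random rounding.} Fix data satisfying \eqref{eq:grid} and $\mathcal E$, and fix $\B$ with $W_m\leq1/4$. Round each entry of $\mathcal H$ and of the $\bm\delta_n$ to a neighboring grid value, independently and without bias. Let $\E^*$ denote expectation over the rounding.

By multilinearity, $\E^*\widetilde\B=\B$. Also $m^2\tau^2\E^*(q+1)\leq W_m$. The rounding variances sum to at most $W_m$ for each factor, and to at most $C\tau^2/P$ for the core.

Expand $\widetilde\B-\B$ into monomials in the rounding errors. Each monomial uses one entry from each member of a nonempty set of the four components, and distinct monomials are uncorrelated. Its coefficient is the tensor obtained from $\B$ by replacing those components with the indicators of those entries. Every coefficient has Frobenius norm at most $C$, so
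\[
\E^*\|\widetilde\B-\B\|_\F^2\leq CW_m .
\]
Next, $\tau\|\bm\delta_2\|_1\leq W_m+\|\bm\delta_2\|_\F^2\leq C$. On $\mathcal E$, each column $\bm b$ of $\bm V_2$ therefore has $\|\bm Y'\bm b\|_2\leq C\sqrt T$. The norm $\|\cdot\|_T$ of a coefficient is then bounded as follows.
\begin{itemize}
\item If the monomial involves factor 2, it is at most $C$, by \eqref{eq:d1}.
\item If it involves factor 3 but not factor 2, it is at most $C$, by \eqref{eq:d2}.
\item If it involves factor 1 only, it is at most $\|\B\|_T$, since $\bm V_1$ is orthonormal.
\item Otherwise it involves the core, and the norm is at most $C\sqrt P$, by \eqref{eq:d2}.
\end{itemize}
As $\|\A\|_T\leq C$ by \eqref{eq:d1}, we obtain $\E^*\|\widetilde\B-\B\|_T^2\leq CW_m+2W_m\|\Delta\|_T^2$. Finally,
\[
\E^*Q_0(\widetilde\B-\A)=Q_0(\Delta)+\tfrac12\E^*\|\widetilde\B-\B\|_T^2,\qquad
h_m^2(\widetilde\B-\A)\geq\tfrac12h_m^2(\Delta)-\|\widetilde\B-\B\|_\F^2 .
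\]
Averaging \eqref{eq:grid} gives $Q(\Delta)\geq(1/2-W_m)\|\Delta\|_T^2+c\,h_m^2(\Delta)-CW_m$.
\end{proof}

\begin{lemma}[From a cone inequality to an error bound]\label{l:finish}
There is a constant $C_2$ such that the following holds on the event of Lemma \ref{l:uniform}. Let $\Lambda\geq\tau\sqrt{s_{\max}}$ and $P\Lambda^2\leq c$. If a feasible $\B$ satisfies $W_1\leq1/4$ and $Q(\Delta)+C_2\tau\sum_n\ell_n^{\rm out}\leq\Lambda d$, then $\operatorname{err}(\B)\leq C\Lambda^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:align}, $\tau\sum_n\|\bm\delta_n\|_1\leq\tau\sum_n\ell_n^{\rm out}+C\Lambda d$. Lemma \ref{l:uniform} with $m=1$ then gives
\[
Q(\Delta)\geq-C\Big(\tau\sum_n\ell_n^{\rm out}+\Lambda d+\Lambda^2\Big).
\]
For large $C_2$, it follows that $\tau\sum_n\|\bm\delta_n\|_1\leq C\Lambda(d+\Lambda)$. By \eqref{eq:mstar} and $\sqrt P\Lambda\leq1$,
\[
W_{m_*}\leq m_*^2\tau^2+Cm_*\Lambda(d+\Lambda)\leq C(\Lambda^2+\Lambda d+\sqrt P\Lambda d^2)\leq1/4 .
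\]
Lemma \ref{l:uniform} with $m=m_*$ now yields $\operatorname{err}(\B)\leq C(\Lambda^2+\Lambda d+\sqrt P\Lambda d^2)$. The result follows because $\sqrt P\Lambda$ is small and $d^2\leq\operatorname{err}(\B)$.
\end{proof}

\section{The examples and three lemmas used for the lower bounds}

Assumption \ref{a4} holds throughout this section. In particular, $e^{-cT}$ and $e^{-cN}$ are at most $1/(NT)$.

For $s_n\geq2$, let $t_n\in[s_n/2,s_n-1]$ be a power of two. Let $\bm p_n$ be a coordinate vector, and let $\bm q_n$ be a unit vector with entries $\pm t_n^{-1/2}$ on $t_n$ other coordinates. Let $I_n$ be the set of these $t_n+1$ coordinates. Choose $I_1$ and $I_2$ disjoint, and let $I_0$ be the complement of their union, so that $|I_0|\geq N/2$.

Put $\bm p_3$ at lag 1. Give $\bm q_3$ the Rudin--Shapiro signs at lags $2,\dots,t_3+1$, so that $|\bm q_3|_*\leq\sqrt2$ \citep{Rudin59}. For $\xi_n\in(0,1]$, the model $M(\xi_1,\xi_2,\xi_3)$ is
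\[
\bm\Sigma=\bm I_N,\qquad\A=\bm u_1\circ\bm u_2\circ\bm u_3,\qquad\bm u_n=(1-\xi_n^2)^{1/2}\bm p_n+\xi_n\bm q_n .
\]
If $s_3=1$, we take $\bm u_3=\bm p_3$ for every value of $\xi_3$.

Write $u_3(z)=\sum_lu_{3l}z^l$. Since $\bm u_1'\bm u_2=0$, the matrix $\bm\Phi(z)=\bm I-u_3(z)\bm u_1\bm u_2'$ has determinant one and inverse $\bm I+u_3(z)\bm u_1\bm u_2'$. As $|\bm u_3|_*\leq\sqrt3$ and $(1+\sqrt3)^2<8$, the model is in $\mathbb M$. Also $y_{bt}=\epsilon_{bt}$ for $b\notin I_1$.

We record two facts. First, let $\B=g\,\bm v_1\circ\bm v_2\circ\bm v_3$, with unit vectors $\bm v_n$, satisfy $d=\|\B-\A\|_\F\leq1/4$. The squared distance from $\A$ to the line through $\B$ is $1-\prod_n(\bm v_n'\bm u_n)^2\leq d^2$. So we can, and always will, choose signs with
\begin{equation}\label{eq:close}
|g-1|\leq d,\qquad\bm v_n'\bm u_n\geq(1-d^2)^{1/2},\qquad\|\bm v_n-\bm u_n\|_2\leq2d .
\end{equation}

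Second, for $i\in\{1,2\}$, let $\bm z^{(i)}$ be the mode-$i$ fiber of $\Z$ at the positions $\bm p_n$ of the other two modes, with its entries outside $I_0$ set to zero. For $b\in I_0$,
\[
z_b^{(1)}=T^{-1}\sum_t\epsilon_{bt}\,\bm p_2'\bm\epsilon_{t-1},\qquad z_b^{(2)}=T^{-1}\sum_t\bm p_1'\bm\epsilon_t\,\epsilon_{b,t-1}.
\]
Given the innovations outside $I_0$, these entries of $\bm z^{(i)}$ are independent centered Gaussians. Their common variance is distributed as $\chi_T^2/T^2$ and lies in $[1/(2T),2/T]$ with high probability.

\begin{lemma}[Minimal penalty for large $N$]\label{l:high}
There is a constant $C_1\geq e$ such that the following holds when $N\geq C_1T$. There is a number $\mu\geq T^{-1/2}\max\{1,c\sqrt{\log(N/T)}\}$, not depending on the $\xi_n$, such that with high probability every $\rho\in\mathbb P_0$ that has a $\rho$-fit with $d\leq1/4$ satisfies
\begin{equation}\label{eq:minpen}
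\rho(x)\geq\mu\min(x,\mu)\qquad\text{for all }x\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
We first bound the criterion at such a fit from below. Put
\[
F_t=g(\bm v_3\otimes\bm v_2)'\bm x_t,\qquad\bar F^2=T^{-1}\sum_tF_t^2,\qquad\bm m=T^{-1}\sum_t\bm y_tF_t,
\]
and $\psi(x)=\sum_{b,l}\rho(x|v_{2b}v_{3l}|)$. As a function of the first unit vector $\bm v$, criterion \eqref{eq:rho} equals $L(0)+\bar F^2+\Psi(\bm v)$, where
\[
\Psi(\bm v)=\sum_a\{\psi(|v_a|)-2v_am_a\}.
\]
The function $\Psi$ is additive over disjoint supports, and $\Psi(x\bm v)\leq x\Psi(\bm v)$ for $x\geq1$.

Split $\bm v_1=\bm v^{\rm in}+\bm v^{\rm out}$ into its parts on and off $I_1$. Then $\|\bm v^{\rm out}\|_2\leq1/2$ by \eqref{eq:close}. Since $|I_1|\leq T$, Lemma \ref{l:gauss}(b) gives $\Psi(\bm v^{\rm in})\geq-2\|\bm m_{I_1}\|_2\geq-C\bar F$. If $\Psi(\bm v^{\rm out})<0$, comparison with the unit vector $\bm v^{\rm out}/\|\bm v^{\rm out}\|_2$ gives
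\[
\Psi(\bm v^{\rm in})+\Psi(\bm v^{\rm out})\leq2\Psi(\bm v^{\rm out}),
\]
so $\Psi(\bm v^{\rm out})\geq\Psi(\bm v^{\rm in})$. In either case $\Psi(\bm v_1)\geq-2C\bar F$. The criterion is therefore at least $L(0)-C_4$ for a constant $C_4$.

We now construct a competitor that fits only noise. Let $H=C_4+5$ and $u=\log(N/T)$. Conditionally, the expected number of entries of $\bm z^{(1)}$ exceeding $\{u/(2T)\}^{1/2}$ in absolute value is at least
\[
cNe^{-u/2}/\sqrt u=cTe^{u/2}/\sqrt u .
\]
Choose $C_1$ so large that this is at least $2T$ and that $u\geq2H^2$. By Chernoff's bound, there are at least $T$ such entries with high probability.

Let $q=\lceil2H^2T/u\rceil\leq T$ and $\mu=q^{-1/2}$. Since $u\leq T$, this $\mu$ has the stated size. Let $\bm v$ equal $\mu\operatorname{sign}(z_b^{(1)})$ on $q$ of these entries and zero elsewhere. Then $\bm v'\bm z^{(1)}\geq H$, and the criterion at $g\,\bm v\circ\bm p_2\circ\bm p_3$ is at most
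\[
L(0)+2g^2-2gH+q\rho(\mu)\leq L(0)+4-H+q\rho(\mu).
\]
Optimality forces $q\rho(\mu)\geq1$, that is, $\rho(\mu)\geq\mu^2$. The two monotonicity properties of $\rho$ give \eqref{eq:minpen}.
\end{proof}

When $N\leq C_1T$, Lemma \ref{l:gauss}(b) gives $\|\bm Y\|_{\rm op}+\|\bm E\|_{\rm op}\leq C\sqrt T$ with high probability. For $\B=g\,\bm v_1\circ\bm v_2\circ\bm v_3$, write
\[
\B-\A=(g\bm v_1-\bm u_1)\circ\bm v_2\circ\bm v_3+\bm u_1\circ(\bm v_2-\bm u_2)\circ\bm v_3+\bm u_1\circ\bm u_2\circ(\bm v_3-\bm u_3).
\]
Applying \eqref{eq:d2} to the first two terms and \eqref{eq:d1} to the third gives, in this regime,
\begin{equation}\label{eq:tame}
\|\B-\A\|_T\leq C(1+|\bm v_3|_*)\Big(|g-1|+\sum_n\|\bm v_n-\bm u_n\|_2\Big).
\end{equation}

\begin{lemma}[Minimal penalty for moderate $N$]\label{l:low}
There is a constant $\alpha_0\in(0,1/4]$ with the following property. Let $N\leq C_1T$, $\{i,j,k\}=\{1,2,3\}$ and $i\in\{1,2\}$. Suppose that $\xi_i=1$ and $\xi_j,\xi_k\leq\alpha_0\sqrt{\gamma_0}$. Then, with high probability, $\|\widehat\A_\lambda-\A\|_\F>\alpha_0\sqrt{\gamma_0}$ for all $\lambda\leq\alpha_0/\sqrt T$.
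\end{lemma}

\begin{proof}
We first show that every rank-one $\B$ with $d\leq1/4$ satisfies
\begin{equation}\label{eq:noise}
|\langle\Z,\Delta\rangle|\leq Cd\,(\sqrt{\gamma_0}+d+\|\Delta\|_T).
\end{equation}
Put $\bm a=\bm v_1-\bm u_1$, $\bm b=\bm v_2-\bm u_2$ and $\bm w=g\bm v_3-\bm u_3$. All three have norm at most $3d$. With $\bm M=\bm b\circ\bm u_3+\bm u_2\circ\bm w+\bm b\circ\bm w$,
\[
\Delta=\bm a\circ\bm u_2\circ\bm u_3+\bm u_1\circ\bm M+\bm a\circ\bm M .
\]
The three terms that are linear in $(\bm a,\bm b,\bm w)$ lie in fixed spaces of dimension at most $N$. By \eqref{eq:d1}, \eqref{eq:d2} and Lemma \ref{l:gauss}(c), they contribute at most $Cd\sqrt{N/T}\leq Cd\sqrt{\gamma_0}$.

In $\langle\Z,\bm u_1\circ\bm b\circ\bm w\rangle$, move the filter $\bm w$ onto the sequence $(\bm u_1'\bm\epsilon_t)_{1\leq t\leq T}$. The Cauchy--Schwarz inequality and Lemma \ref{l:gauss}(a) bound this term by $CT^{-1/2}\|\bm Y'\bm b\|_2\|\bm w\|_2\leq Cd^2$. Finally,
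\[
|\langle\Z,\bm a\circ\bm M\rangle|\leq T^{-1/2}\|\bm E'\bm a\|_2\,\|\bm v_1\circ\bm M\|_T\leq Cd(\|\Delta\|_T+Cd).
\]
This proves \eqref{eq:noise}.

Now suppose that $\B=\widehat\A_\lambda$ has $d\leq\alpha_0\sqrt{\gamma_0}$. By \eqref{eq:noise}, $Q(\Delta)\geq-Cd(\sqrt{\gamma_0}+d)\geq-C\alpha_0\gamma_0$.

Let $\theta=\sqrt{\alpha_0\gamma_0}\geq d$. Let $\B^0$ and $\D$ be the rank-one tensors with $\bm p_j,\bm p_k$ in modes $j,k$, and with $\bm u_i$ and $\bm z^{(i)}/\|\bm z^{(i)}\|_2$, respectively, in mode $i$. Put
\[
\B^1=(1-\theta^2)^{1/2}\B^0,\qquad\B^*=\B^1+\theta\D .
\]
The tensor $\B^*$ is feasible, with core equal to one.

By \eqref{eq:tame}, $\|\B^*-\A\|_T^2\leq C\alpha_0\gamma_0$. Both norms of $\B^1-\A$ are at most $C\alpha_0\sqrt{\gamma_0}$, so \eqref{eq:noise} gives $|\langle\Z,\B^1-\A\rangle|\leq C\alpha_0\gamma_0$. With high probability, $\langle\Z,\D\rangle=\|\bm z^{(i)}\|_2\geq c\sqrt{\gamma_0}$. Hence
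\[
Q(\B^*-\A)\leq(C\alpha_0-c\sqrt{\alpha_0})\gamma_0 .
\]
The penalty at $\B^*$ is at most $\lambda\{(1-\theta^2)^{1/2}\sqrt{t_i}+\theta\sqrt N\}$. Since $\bm u_i=\bm q_i$ is flat, the penalty at $\B$ is at least
\[
\lambda\|\bm v_i\|_1\geq\lambda\sqrt{t_i}\,\bm v_i'\bm u_i\geq\lambda(1-\theta^2)^{1/2}\sqrt{t_i}.
\]
The difference is at most $\lambda\theta\sqrt N\leq C\alpha_0\gamma_0$. So moving from $\B$ to $\B^*$ changes \eqref{eq:shorr} by at most $(C\alpha_0-c\sqrt{\alpha_0})\gamma_0$. This is negative for small $\alpha_0$, a contradiction.
\end{proof}

\begin{lemma}[Bias of a large penalty]\label{l:bias}
For each $a\in(0,1]$ there is $\alpha=\alpha(a)\in(0,1/8]$ with the following property. Let $\{i,j,k\}=\{1,2,3\}$, $\mu\geq a/\sqrt T$, $s_j\geq\alpha^{-2}\log(NT)$ and
\begin{equation}\label{eq:xi}
\xi_j\leq\alpha\min\{\xi_i,\ \xi_k,\ \mu\sqrt{s_j}(1+\xi_i\sqrt{s_i})(1+\xi_k\sqrt{s_k})\}.
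\end{equation}
Suppose either that $j=1$, or that $j=3$, $N\leq C_1T$ and $\xi_3\leq P^{-1/2}$. Then, with high probability, for every $\rho\in\mathbb P_0$ satisfying \eqref{eq:minpen}, every $\rho$-fit has $d>\alpha\xi_j$.
\end{lemma}

\begin{proof}
Write $\xi=\xi_j\leq\alpha$, and suppose that a $\rho$-fit $\B$ has $d\leq\alpha\xi$. Let $\bm v^\circ$ be the part of $\bm v_j$ on the support of $\bm q_j$, and let $x_0=\bm p_j'\bm v_j$. By \eqref{eq:close},
\[
\|\bm v^\circ-\xi\bm q_j\|_2\leq2\alpha\xi,\qquad\|\bm v^\circ\|_2\leq2\xi\leq1/4,\qquad x_0\geq1/2 .
\]
Form $\B^*$ from $\B$ by deleting $\bm v^\circ$ and raising $x_0$ to $x_1=(x_0^2+\|\bm v^\circ\|_2^2)^{1/2}$. The new loading $\bm v_j^*$ is a unit vector, and $x_1-x_0\leq\|\bm v^\circ\|_2^2$. Thus
\[
\bm v_j^*-\bm v_j=-\xi\bm q_j+\bm r,\qquad\operatorname{supp}(\bm r)\subset I_j,\quad\|\bm r\|_2\leq6\alpha\xi .
\]
Put $\hat\pi=\|\bm v_i\|_1\|\bm v_k\|_1$ and $\Theta=\hat\pi\|\bm v^\circ\|_1$. Every vector $\bm v$ satisfies $\|\bm v\|_1\geq\sqrt{t_n}\,\bm v'\bm q_n$, and unit vectors satisfy $\|\bm v\|_1\geq1$. Since $\|\bm v_n-\bm u_n\|_2\leq\xi_n/4$ for all $n$,
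\begin{equation}\label{eq:Theta}
\Theta\geq c\,\xi\sqrt{s_j}\,\hat\pi,\qquad\hat\pi\geq c(1+\xi_i\sqrt{s_i})(1+\xi_k\sqrt{s_k}).
\end{equation}

\emph{The penalty.} Let $\psi(x)=\sum_{b,l}\rho(x|v_{ib}v_{kl}|)$. The ratio $\psi(x)/x$ is nonincreasing, and $\|\bm v^\circ\|_\infty\leq1/2\leq x_0$. Therefore
\[
\psi(x_1)-\psi(x_0)\leq\|\bm v^\circ\|_2^2\,\frac{\psi(x_0)}{x_0}\leq\frac12\|\bm v^\circ\|_1\frac{\psi(x_0)}{x_0}\leq\frac12\sum_e\psi(|v_e^\circ|).
\]
By \eqref{eq:minpen}, $\rho(x)\geq\mu x-x^2/4$ for all $x\geq0$. So the move lowers the penalty by at least
\[
\frac12\sum_e\psi(|v_e^\circ|)\geq\frac12(\mu\Theta-\xi^2).
\]

\emph{The noise term.} Since $j\neq2$, each mode-$j$ fiber corresponds to a coordinate vector in mode 2, and \eqref{eq:d1} applies. By Lemma \ref{l:gauss}(c) and a union bound, with high probability every mode-$j$ fiber $\bm z$ of $\Z$ satisfies $|\bm z'\bm q_j|\leq C\tau$ and $\|\bm z_{I_j}\|_2\leq C\sqrt{s_j/T}$. As $\tau\leq\alpha\sqrt{s_j/T}$,
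\[
|\langle\Z,\B^*-\B\rangle|\leq C\hat\pi\xi\big(\tau+\alpha\sqrt{s_j/T}\big)\leq C\alpha\Theta/\sqrt T .
\]

\emph{The quadratic term.} If $j=3$, then $|\bm v_3^*|_*\leq\sqrt3+C\sqrt P\xi\leq C$, and \eqref{eq:tame} gives $\|\B^*-\A\|_T^2\leq C\xi^2$.

If $j=1$, let $f_t=(\bm u_3\otimes\bm u_2)'\bm x_t$ and $\bm m=T^{-1}\sum_tf_t\bm x_t$. Because $\bm v_1$ and $\bm v_1^*$ are unit vectors,
\[
\|\B^*-\A\|_T^2-\|\B-\A\|_T^2=-2g\,(\bm v_1^*-\bm v_1)'\bm u_1\cdot(\bm v_3\otimes\bm v_2)'\bm m .
\]
Both vectors are within $C\xi$ of $\bm u_1$, so their inner products with $\bm u_1$ lie in $[1-C\xi^2,1]$. We also have $\|\E\bm m\|_2\leq\kappa^2$. Each entry of $T\bm m$ is the inner product of two jointly Gaussian vectors in $\mathbb R^T$ with covariances at most $C\bm I$. The Hanson--Wright inequality and a union bound give $\|\bm m-\E\bm m\|_\infty\leq C\tau$ with high probability. The displayed difference is therefore at most
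\[
C\xi^2(1+\tau\hat\pi)\leq C\xi^2+C\alpha\Theta/\sqrt T .
\]

\emph{Conclusion.} In both cases the optimality of $\B$ implies $\mu\Theta\leq C\xi^2+C\alpha\Theta/\sqrt T$. If $\alpha$ is small relative to $a$, then $\mu\Theta\leq2C\xi^2$. But \eqref{eq:xi} and \eqref{eq:Theta} give $\mu\Theta\geq c\,\xi^2/\alpha$. For small $\alpha$ this is a contradiction.
\end{proof}

\end{document}
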